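# Exact MAP Estimation of Two Dimensional Ising Fields in Gaussian Noise Is Local for Every Image

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study the maximum a posteriori (MAP) estimate of a first order binary Markov random field on the square lattice, with fixed, bounded, nonnegative couplings. Suppose that the observations contain independent Gaussian noise of any positive strength. We prove that, whatever the true image, the exact estimate at a site is determined by the data within distance $\ell$, except with probability $Ce^{-c\ell}$. The same holds for any nondegenerate memoryless noise when the energies are integers. The constants depend only on the bound on the couplings and on the noise level; they are not explicit. Under either hypothesis, a deterministic algorithm finds the exact estimate of an image of $N$ sites in $O(N)$ expected operations. For Gaussian noise, both conclusions extend to real valued total variation denoising.

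## 1. Introduction.

Marroquin [M1] showed that the MAP estimate of a one dimensional binary Markov random field (MRF) can be found in linear time. His algorithm works because the problem forgets its initial condition: a scan started anywhere is correct from its second boundary on. He closed by asking about two dimensions.

The two dimensional problem is a minimum cut problem [G1]. Planar flow algorithms solve it within logarithmic factors of linear time [B1], and for polynomially bounded integer weights so does a recent randomized algorithm for general graphs [M3]. These methods treat the image as a whole. Local methods give approximate solutions in linear time [J1]. For arbitrary data no local method can be exact, since the label at one site may depend on data arbitrarily far away. We ask whether the observation noise restores the forgetting property.

For a homogeneous signal this is a well known question about the random field Ising model. Imry and Ma [I1] predicted that in the plane any amount of disorder destroys the influence of the boundary, and Aizenman and Wehr [A1] proved it. Rates of decay were obtained in [C1, A2]. Exponential decay was proved by Ding and Xia [D1] and by Aizenman, Harel and Peled [A3], for constant couplings and identically distributed Gaussian fields. Much slower rates are known for more general systems [D2].

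In an estimation problem, however, the mean of the random field is the unknown image. The proofs in [D1, A3] use the symmetries of the lattice to compare different places and to assemble crossings into circuits. An image has no such symmetries, and it may transmit influence along curved layers in one direction only.

In this paper we prove exponential decay uniformly over all images, and also for discrete noise. The main new step shows that, in a scaling limit, all mean currents of influence must be parallel to one another, and that a parallel family of currents must vanish.

### 1.1. Formulation of the Problem.

The sites are the points of $\mathbb Z^2$, and bonds and paths join nearest neighbors. Distances are taken in the maximum norm, and $B(x,r)$ is the closed square with center $x$ and radius $r$. The MAP estimate minimizes

$$U(f)=\sum_{e=vv'}J_e\,|f_v-f_{v'}|-\sum_v h_vf_v,\qquad f_v\in\{0,1\}.\tag{1}$$

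For the model of [M1], $J_e=1$ and $h_v=\frac\alpha2(\Phi_0(g_v)-\Phi_1(g_v))$. Here $g_v$ is the observation, $\Phi_k$ is the negative log likelihood of label $k$, and $\alpha$ is the temperature of the prior.

The true image is fixed and arbitrary, and only the noise is random. An *environment* consists of deterministic weights $0\le J_e\le J$ and independent random variables $h_v$ satisfying one of two conditions:

**(G)** Every $h_v$ is Gaussian, with any mean and with standard deviation at least $\sigma>0$.

**(D)** All the $J_e$ and $h_v$ are integers, and no $h_v$ takes a single value with probability greater than $1-p$, where $p>0$.

Condition (G) covers additive white Gaussian noise. Condition (D) covers nondegenerate memoryless channels with quantized data terms. After a change of units, it includes the binary symmetric channel whenever the two weights in (1) have a rational ratio.

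A finite image is embedded in $\mathbb Z^2$ by giving weight zero to every bond not contained in it, and any admissible law to the other sites. Random images, with any prior, are covered by conditioning on the image.

Fix a configuration $\omega$ outside $B(v,\ell)$. The *margin* $\Delta_\ell(v,\omega)$ is the least energy in this window with $f_v=1$, minus the least energy with $f_v=0$. We say that $v$ is *screened at radius* $\ell$ if the margin does not depend on $\omega$. In that case the data in the window determine the optimal labels at $v$.

**Theorem 1:** There are $C,c>0$, depending only on $(J,\sigma)$ in case (G) and on $(J,p)$ in case (D), such that for every environment, every site $v$ and every integer $\ell\ge1$,

$$\Pr(v\text{ is not screened at radius }\ell)\le Ce^{-c\ell}.$$

Sections 2 to 4 contain the proof, and section 5 the algorithms. From now on one of the two cases, with its parameters, is fixed.

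## 2. Energy Estimates.

In this section we bound the influence of a boundary condition by a number of disjoint paths, and compare it with the fluctuations caused by the noise. Lemmas 1, 2 and 3(c) adapt arguments of [A1, A2, D1]. We give proofs because we must allow ties.

### 2.1. Disagreement Sets.

We identify a configuration with its set of sites labelled 1. For a finite set $\Lambda$, let $U_\Lambda$ be the sum of the terms of (1) that involve a site of $\Lambda$. This function is submodular, and we use three standard consequences [T1]:

- Minimizers are closed under union and intersection.
- The smallest and largest minimizers increase with $h$ and with the boundary condition.
- Minimizing over some of the variables preserves submodularity.

Let $S^+_\Lambda$ be the *smallest* minimizer when all sites outside $\Lambda$ are 1; it includes those sites. Let $S^-_\Lambda$ be the *largest* minimizer when they are all 0. Put

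$$D_\Lambda=(\Lambda\cap S^+_\Lambda)\setminus S^-_\Lambda,\qquad D^r=\{v: v\in D_{B(v,r)}\}.$$

**Lemma 1.** Let $\Lambda'\subseteq\Lambda$. Then $S^+_\Lambda\subseteq S^+_{\Lambda'}$ and $S^-_{\Lambda'}\subseteq S^-_\Lambda$, so that $D_\Lambda\cap\Lambda'\subseteq D_{\Lambda'}$. No connected component of $S^+_{\Lambda'}\setminus S^+_\Lambda$ or of $S^-_\Lambda\setminus S^-_{\Lambda'}$ is contained in $\Lambda'$.

*Proof:* In $\Lambda'$, the set $S^+_\Lambda$ is the smallest minimizer for its own boundary values. This gives the first inclusion.

Suppose that a component of the difference lies in $\Lambda'$. The cost of removing it from $S^+_{\Lambda'}$ is minus the cost of adding it to $S^+_\Lambda$, and is therefore at most zero. This contradicts the choice of $S^+_{\Lambda'}$ as the smallest minimizer. The argument for $S^-$ is symmetric. ■

### 2.2. Channels.

Let $A\subseteq\Lambda$. A *channel* is a path from $A$ to $\Lambda^c$ whose intermediate sites belong to $D_{\Lambda\setminus A}$. Let $W(\Lambda,A)$ be the largest number of channels with no bond in common. It depends only on the fields in $\Lambda\setminus A$.

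Suppose that $r$ is a positive integer and that $\Lambda$ contains every site within distance $3r$ of $A$. Each channel has at least $r$ sites whose distance from $A$ lies in $(r,2r]$. These sites belong to $D^r$ by lemma 1, and each is used by at most two of the channels. Therefore

$$W(\Lambda,A)\le\frac2r\,\big|\{v\in D^r:\operatorname{dist}(v,A)\le 2r\}\big|.\tag{2}$$

**Lemma 2.** Let $G(\omega,X)$ be the minimum of $U_\Lambda$ over the configurations equal to $\omega$ outside $\Lambda$ and to $X$ on $A$. Then

$$0\le G(\omega,\emptyset)+G(\emptyset,X)-G(\omega,X)-G(\emptyset,\emptyset)\le 2J\,W(\Lambda,A).$$

*Proof:* By submodularity the expression is nonnegative and increases with $\omega$ and $X$. So we may take $\omega=\Lambda^c$ and $X=A$. The two subtracted minima are attained by $S^+=S^+_{\Lambda\setminus A}$ and $S^-=S^-_{\Lambda\setminus A}$.

The set $S^+\setminus S^-$ contains both $A$ and $\Lambda^c$. By Menger's theorem it has a subset $Y$, with $A\subseteq Y\subseteq\Lambda$, joined to the rest of it by $W(\Lambda,A)$ bonds. The configurations $S^+\setminus Y$ and $S^-\cup Y$ are admissible for the first two minima. Passing from $S^+,S^-$ to this pair increases the total energy by at most $2J$ on each of those bonds, and increases no other term. ■

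We record two consequences. If $W(\Lambda,A)=0$, then $G$ is a function of $\omega$ plus a function of $X$. Thus

$$W(\Lambda,A)=0\ \Longrightarrow\ D_\Lambda\cap A=\emptyset,\tag{3}$$

and $W(B(v,\ell),\{v\})=0$ implies that $v$ is screened at radius $\ell$. Secondly, the difference

$$F=\min_X G(\emptyset,X)-\min_X G(\Lambda^c,X)$$

satisfies

$$0\le F-F_0\le 2J\,W(\Lambda,A),\tag{4}$$

where $F_0=G(\emptyset,\emptyset)-G(\Lambda^c,\emptyset)$ does not depend on the fields in $A$.

### 2.3. The Effect of the Noise.

In both cases we may write $h_v=H_v(\xi_v)$, with $H_v$ nondecreasing and the $\xi_v$ independent standard Gaussian variables. We write $\partial_v$ for $\partial/\partial\xi_v$. For an event $\mathcal E$ and a vector $b$, the Cauchy–Schwarz inequality gives

$$\Pr(\xi+b\in\mathcal E)^2\le e^{|b|_2^2}\Pr(\xi\in\mathcal E),\tag{5}$$

and the same inequality with the two probabilities exchanged.

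**Lemma 3.** There are constants $\kappa,t_0>0$ with the following property. Let $A\subseteq\Lambda$ and $W=W(\Lambda,A)$. Fix the noise outside $A$, and let $E$ denote expectation over the noise in $A$. Let $V_v\ge0$, for $v\in A$, be bounded functions of the noise in $A$, and put $Z=E\sum_{v\in A}V_v1[v\in D_\Lambda]$.

(a) If $A$ can be ordered so that each $V_v$ depends only on the noise at earlier sites, then
$$Z\le\kappa W\Big(E\sum_vV_v^2\Big)^{1/2}.$$

(b) If the $V_v$ are Lipschitz, then
$$Z\le\kappa W\Big(E\sum_vV_v^2+E\sum_{v,v'}|\partial_{v'}V_v|\,|\partial_vV_{v'}|\Big)^{1/2}+\kappa E\sum_v|\partial_vV_v|.$$

(c) If $E_t$ denotes expectation after adding $t$ to every $\xi_v$ with $v\in A$, then
$$\int_0^{t_0}E_t|D_\Lambda\cap A|\,dt\le\kappa W.$$

*Proof:* First fix everything except $\xi_v$. There are thresholds $-4J\le a\le b\le4J$ such that $v\in S^+_\Lambda$ exactly when $h_v>a$, and $v\in S^-_\Lambda$ exactly when $h_v\ge b$. They are integers in case (D). Up to an additive constant, $F$ is $h_v$ truncated to $[a,b]$.

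Let $\nu$ be the Stieltjes measure of $F$ as a function of $\xi_v$. Its mass is at most $8J$. Let $\gamma$ and $\Gamma$ be the standard Gaussian density and distribution function. We claim that

$$\Pr(a<h_v<b)\le C\int\gamma\,d\nu.\tag{6}$$

In case (G), $\nu$ has density at least $\sigma$ wherever $a<H_v<b$, which gives (6). In case (D), resample $\xi_v$, obtaining $h_v'$ and $F'$. If $a<h_v<b$ and $h_v'\ne h_v$, then $|F-F'|\ge1$. Hence

$$p\Pr(a<h_v<b)\le E|F-F'|=2\int\Gamma(1-\Gamma)\,d\nu,$$

and (6) follows from $\Gamma(1-\Gamma)\le C\gamma$.

Integration by parts gives $\int\gamma\,d\nu=E[(F-F_0)\xi_v]$. In (a), $V_v$ does not depend on $\xi_v$, so

$$Z\le C\,E\Big[(F-F_0)\sum_v\xi_vV_v\Big].$$

The terms $\xi_vV_v$ are orthogonal, and (a) follows from (4).

For (b), let $V$ be a Lipschitz function of one variable, with Gaussian mean $\bar V$. Then

$$V(x)-\bar V=\int_{y<x}V'\,\Gamma\,dy-\int_{y>x}V'\,(1-\Gamma)\,dy .$$

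This gives $E|V-\bar V|\le CE|V'|$. It also gives $\gamma(x)|V(x)-\bar V|\le E|V'|$, because $\gamma(x)\Gamma(y)\le\gamma(y)$ for $y<x$, and symmetrically for $y>x$. Combining these bounds with (6), we get

$$E\big[V\,1[a<h_v<b]\big]\le C\int V\gamma\,d\nu+C'E|V'|=C\,E\big[(F-F_0)(\xi_vV-V')\big]+C'E|V'|.$$

Now sum over $v$, and use (4) together with the Gaussian identity [N1, section 1.3]

$$E\Big(\sum_v(\xi_vV_v-\partial_vV_v)\Big)^2=E\sum_vV_v^2+E\sum_{v,v'}\partial_{v'}V_v\,\partial_vV_{v'}.$$

For (c), take $t_0=1$ in case (G) and $t_0=p$ in case (D). For $0\le t\le t_0$ the shifted fields satisfy (G), or (D) with $p/2$. By (6), $E_t|D_\Lambda\cap A|\le C\frac{d}{dt}E_tF$. Integrate, and use (4). ■

## 3. A Bound on the Number of Channels.

For positive integers $r$, define

$$m(r)=\frac1r\,\sup E\,|D^r\cap B(0,r)|,$$

where the supremum is over all environments. The class of environments is invariant under translation, so the center of the square is irrelevant. By (2), $m(r)$ controls the expected number of channels at scale $r$. In this section we prove:

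**Proposition 1:** $\sup_r m(r)<\infty$.

We assume the contrary and pass to a scaling limit. The contradiction comes from three facts:

(i) Near a point where nothing obstructs the channels, the boundary condition is transmitted without loss. This is compatible with lemma 3(c) only if no disagreement is present there.

(ii) Near a point where obstructions occur at arbitrarily small scales, every mean current runs parallel to them.

(iii) If all mean currents are parallel, the plane splits into thin layers that exchange no current. The noise in each layer then overwhelms the influence entering at its ends.

### 3.1. The Scaling Limit.

Choose $\ell_n\to\infty$ such that $\tau_n=m(\ell_n)=\max_{r\le\ell_n}m(r)\to\infty$. For each $n$, choose an environment attaining at least half of the supremum that defines $m(\ell_n)$. We drop the index $n$. The symbol $\lim$ denotes the limit in $n$ along a fixed free ultrafilter, so every bounded sequence has a limit.

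For the rest of this section, a subset $X$ of the plane also stands for the lattice set $\ell X\cap\mathbb Z^2$. For $0<r\le1$, put

$$M_r(X)=\frac{|D^{r\ell}\cap \ell X|}{\tau\ell}.$$

By the choice of $\ell_n$, $\lim EM_r(X)<\infty$ for bounded $X$. Hence the measures $EM_r$ have a vague limit $\mu_r$, and

$$\mu_1(B(0,1))\ge\tfrac12.\tag{7}$$

If $A$ is compact and lies in the interior of a bounded set $\Lambda$, then (2) shows that

$$\overline W(\Lambda,A)=\lim EW(\Lambda,A)/\tau<\infty.$$

For continuous $f\ge0$ supported in $A$, lemma 3(a) gives

$$\lim\frac1{\tau\ell}\,E\sum_{v\in D_\Lambda}f(v/\ell)\le\kappa\,\overline W(\Lambda,A)\,\|f\|_{L^2}.\tag{8}$$

Call a closed square $A_0$ *$r$-small* if its side is less than $r/4$. If $\Lambda_0$ is the concentric square of twice the side, lemma 1 gives $D^{r\ell}\cap A_0\subseteq D_{\Lambda_0}$. So (8) shows that $\mu_r$ has a density $\rho_r\in L^2_{\rm loc}$.

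Let $\Omega$ be bounded and open. A *current* in $\Omega$ is a sequence of random flows $j$, of size at most 1 on each bond, which are conserved at the sites of $\Omega$ and vanish on every bond incident to a site of $\Omega\setminus D_\Omega$. Write $j(v)=(j_1(v),j_2(v))$ for the flows from $v$ to $v+e_1$ and $v+e_2$.

The *mean current* $\bar\jmath$ is the density of the vague limit, in $\Omega$, of $(\tau\ell)^{-1}E\sum_vj(v)\delta_{v/\ell}$. By lemma 1,

$$|\bar\jmath(x)|\le2\rho_r(x)\quad\text{for a.e. }x\text{ with }\operatorname{dist}(x,\Omega^c)>r.\tag{9}$$

Summation by parts shows that $\bar\jmath$ is divergence free.

A maximum family of channels, each carrying a unit flow, is a current in $\Lambda\setminus A$ when $\Lambda$ is open and $A\subset\Lambda$ is compact. For this current, summation by parts gives

$$\overline W(\Lambda,A)=-\int\bar\jmath\cdot\nabla\zeta\tag{10}$$

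for every smooth $\zeta$ that has compact support in $\Lambda$ and equals 1 near $A$. By (9) and mollification, (10) also holds for such $\zeta$ in the Sobolev space $H^1$.

Finally, we fix a hierarchy of squares. A *cell* of level $k$ is a pair $q=(z,s)$, with $s=s_k=8^{-k}$ and $z\in s\mathbb Z^2$. Its *core* is $A_q=B(z,s)$, and its *window* is $\Lambda_q=B(z,4s)$. We put $W_q=W(\Lambda_q,A_q)$. The cells of one level fall into 81 classes, within each of which the windows are disjoint. For almost every $x$ there is, at each level $k$, a unique cell $q_k(x)$ with $x\in B(z,s/2)$.

A *slit* of $q$ is a path in $B(z,2s)$ of one of two kinds: all its sites lie outside $S^+_{\Lambda_q}$, or all lie in $S^-_{\Lambda_q}$. Let $\mathcal S(q,\beta)$ be the event that some slit has endpoints at lattice distance at least $\beta s\ell$. For $\beta\le1/16$ and large $n$, the last assertion of lemma 1 gives

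$$D^{\beta s\ell}\cap A_q\subseteq D_{\Lambda_q}\quad\text{outside the event }\mathcal S(q,\beta).\tag{11}$$

We call $x$ *clear* if, for every $\beta>0$, $\lim\Pr(\mathcal S(q_k(x),\beta))$ tends to zero as $k\to\infty$.

### 3.2. Clear Points.

The conflict between lossless transmission and a shift of the field is also used in [D1, A3]. Since we cannot compare different places, we follow a single point through all scales.

**Lemma 4.** For every $r$, $\rho_r=0$ at almost every clear point.

*Proof:* Fix $0<\delta<1/4$. Call a cell *light* if $\lim\Pr(W_q>\tau s^2)\le2\delta$.

*Step 1: If $x$ is clear, then $q_k(x)$ is light for all large $k$.*

Put $K=300\cdot8^4\kappa/\delta$, and let $\beta\le1/16$ be small in terms of $K$ and $\delta$. For $q=q_k(x)=(z,s)$, define

$$X_k=M_{\beta s}\big(B(z,(1-\beta)s)\big),\qquad R_k(y)=\lim E\big(1-e^{-X_k/y}\big).$$

The variable $X_k$ depends only on the noise in $A_q$. The square used for $X_{k-1}$ contains $B(z,3s)$, and $\beta s_{k-1}\le s/2$. So (2) gives, for large $n$,

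$$W_q/\tau\le3X_{k-1}/s.\tag{12}$$

We claim that for all large $k$ and all $y>0$,

$$R_k(y)>\delta\ \Longrightarrow\ R_{k-1}(8^4y)>\delta.\tag{13}$$

Suppose that $R_k(y)>\delta$. Divide the square defining $X_k$ into $O(\beta^{-2})$ tiles by a grid of side $\beta s$. Let $X^{(i)}$ be the contribution of tile $i$, and put $p_i=E(1-e^{-X^{(i)}/y})$. The tiles fall into 16 classes, within each of which the $X^{(i)}$ are independent. The function $1-e^{-x/y}$ is subadditive, so $\sum p_i\ge\delta/16$ over some class.

Now add $t\in[0,K/(s\ell)]$ to the noise in $A_q$. On the variables that determine $X^{(i)}$, this shift has Euclidean norm at most $4K\beta$. Its likelihood ratio is therefore below $1/2$ with probability at most $\epsilon_0=\exp(-c/(K\beta)^2)$. The shifted value of $p_i$ is at least $(p_i-\epsilon_0)/2$. For small $\beta$, the shifted values in the chosen class sum to at least $\delta/40$. By independence,

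$$E_t\big(1-e^{-X_k/y}\big)\ge1-e^{-\delta/40}\ge\delta/50.$$

Condition on the noise outside $A_q$. With probability at least $1/2$, the conditional probability of $\mathcal S(q,\beta)$ is at most twice its unconditional probability. Since $x$ is clear, (5) then shows, for large $k$, that its conditional probability under each of our shifts is at most $\delta/100$.

For such outside noise, (11) and the inequality $X_k\ge y(1-e^{-X_k/y})$ give

$$E_t|D_{\Lambda_q}\cap A_q|\ge\tau\ell\,y\,\delta/100\qquad(0\le t\le K/(s\ell)).$$

By lemma 3(c), $W_q/\tau\ge K\delta y/(100\kappa s)$. By (12), $X_{k-1}\ge8^4y$. Thus $R_{k-1}(8^4y)\ge(1-e^{-1})/2>\delta$, which proves (13).

For fixed $k$, $R_k(y)\le\lim EX_k/y\to0$ as $y\to\infty$. Induction with (13) now gives a constant $y_0$ such that $R_k(y_0s_k^4)\le\delta$ for all large $k$. Hence $\lim\Pr(X_k>y_0s_k^4)\le2\delta$, and step 1 follows from (12).

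*Step 2: Light cells carry little disagreement.*

Fix an $r$-small square $A_0$. Consider the light cells of level $k$ whose windows lie in $A_0$, taking one of the 81 classes at a time. Set $V_v=1$ if $v$ lies in the core of such a cell with $W_q>\tau s^2$, and $V_v=0$ otherwise.

The variable $W_q$ depends only on the noise in $\Lambda_q\setminus A_q$. So lemma 3(a) applies to $(\Lambda_0,A_0)$, with the sites outside the cores placed first. It shows that cores with $W_q>\tau s^2$ contribute at most $\kappa\overline W(\Lambda_0,A_0)\sqrt{2\delta|A_0|}$ to $\mu_r$.

When $W_q\le\tau s^2$, we apply lemma 3(a) to $(\Lambda_q,A_q)$ with $V=1$. The contribution is $O(s^3)$ for each cell, and $O(s)$ in all.

By step 1, each clear point in the interior of $A_0$ lies in one of these light cores for all large $k$. By Fatou's lemma, the clear points of $A_0$ have $\mu_r$-measure $O(\sqrt\delta)$. Let $\delta\to0$. ■

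### 3.3. Mean Currents Are Parallel.

We first show that, at almost every point, a current becomes uncorrelated with local features of the noise at small scales.

**Lemma 5.** Let $y(v)$ be random, with $|y(v)|\le1[v\in D^{r\ell}]$. For each cell $q$ and each $n$, suppose we are given:

- a deterministic function $w_q$, supported in $\Lambda_q$, with $|w_q|\le1$;
- a Lipschitz function $\varphi_q\in[0,1]$ of the noise in $\Lambda_q$, with $\sum_v|\partial_v\varphi_q|\le s\ell$ almost everywhere.

Put $Y_q=(\tau\ell)^{-1}\sum_vw_q(v)y(v)$. Then for almost every $x$, with $q=q_k(x)$,

$$\lim\operatorname{Cov}(\varphi_q,Y_q)=o(s_k^2)\quad\text{as }k\to\infty.$$

*Proof:* Fix $\epsilon>0$ and an $r$-small square $A_0$. Let $\mathcal Q$ be any finite family of cells, of any levels, with windows in $A_0$ and with $|\lim\operatorname{Cov}(\varphi_q,Y_q)|\ge\epsilon s^2$. Put $\Sigma=\sum_{\mathcal Q}s^2$. Changing the signs of some $w_q$, we may assume that these limits are positive. Define

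$$V_v=\Big|\sum_{q\in\mathcal Q}(\varphi_q-E\varphi_q)\,w_q(v)\Big|.$$

Then $\epsilon\Sigma\le\lim(\tau\ell)^{-1}E\sum_vV_v1[v\in D_{\Lambda_0}]$. We estimate the three sums in lemma 3(b).

Fix a cell $q$ of size $s$, and a size $s'\le s$. There are $O((s/s')^2)$ cells $q'$ of size $s'$ whose windows meet $\Lambda_q$. Within each of the 81 classes the $\varphi_{q'}$ are independent, so Bessel's inequality gives $\sum\operatorname{Cov}(\varphi_q,\varphi_{q'})^2\le1$ over the class. Hence $\sum_{q'}|\operatorname{Cov}(\varphi_q,\varphi_{q'})|\le Cs/s'$. Each window $\Lambda_{q'}$ has $O(s'^2\ell^2)$ sites, and therefore

$$E\sum_vV_v^2\le C\ell^2\sum_{q\in\mathcal Q}\ \sum_{s'\le s}ss'\le C\ell^2\Sigma.$$

Next,

$$\sum_{v,v'}|\partial_{v'}V_v||\partial_vV_{v'}|\le\sum_{q,q'}\Big(\sum_{v'\in\Lambda_{q'}}|\partial_{v'}\varphi_q|\Big)\Big(\sum_{v\in\Lambda_q}|\partial_v\varphi_{q'}|\Big).$$

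By symmetry it suffices to consider $s'\le s$. The second factor is at most $s'\ell$. The first, summed over the cells of size $s'$, is at most $81s\ell$. The total is again at most $C\ell^2\Sigma$.

Finally, $\sum_v|\partial_vV_v|\le\ell\sum_{\mathcal Q}s$. This is $o(\tau\ell)$, because $\mathcal Q$ is fixed and $\tau\to\infty$.

Lemma 3(b) now gives $\epsilon\Sigma\le C\,\overline W(\Lambda_0,A_0)\sqrt\Sigma$. So $\Sigma$ is bounded independently of $\mathcal Q$. The Borel–Cantelli lemma, for Lebesgue measure, completes the proof. ■

**Lemma 6.** Any two mean currents are linearly dependent at almost every point where both are defined.

*Proof:* Fix $r$, and consider points at distance more than $2r$ from the complements of both domains. By lemma 4 and (9), both currents vanish at almost every clear point.

Let $x$ be a point that is not clear. We may assume that it is a Lebesgue point of $\rho_r$ and of both mean currents. We may also assume that it avoids the null sets of the countably many applications of lemma 5 made below.

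Choose $\beta$ for which the condition defining a clear point fails at $x$. Let $\epsilon<\beta/10$ be the reciprocal of an integer. In every cell, divide $B(z,2s)$ into tiles of side $\epsilon s$. A *type* is a kind of slit together with the relative positions of two tiles whose centers $a,a'$ are at least $\beta s/2$ apart.

There are finitely many types. So for one of them, the event $\mathcal E_q$ that a slit of that kind joins the two tiles has limiting probability at least some $\delta>0$ for infinitely many of the cells $q=q_k(x)$. We work with these cells.

The event $\mathcal E_q$ is monotone in $\xi$. If it is increasing, put

$$\varphi_q(\xi)=\int_0^1 1\Big[\xi-\frac{t}{s\ell}1_{\Lambda_q}\in\mathcal E_q\Big]dt,$$

and if it is decreasing, reverse the sign of the shift. By monotonicity, $\varphi_q$ vanishes outside $\mathcal E_q$ and is $s\ell$-Lipschitz for the maximum norm. So it satisfies the hypothesis of lemma 5. By (5), $\lim E\varphi_q\ge c\delta^2$.

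Let $j$ be either current. Since it is conserved, it has a stream function $\psi$ on $\Lambda_q$:

$$\psi(v)-\psi(v-e_1)=j_2(v),\qquad\psi(v)-\psi(v-e_2)=-j_1(v).$$

By lemma 1, $j$ vanishes at every site of a slit. Thus $\psi$ has a constant value $\psi_0$ along the slit.

Let $T,T'$ be congruent lattice squares of side $L=3\epsilon s\ell+O(1)$, centered at the two tiles up to rounding. On $\mathcal E_q$, the slit meets at least $L/4$ rows of $T$, or at least $L/4$ columns; say rows. For a site $v\in T$ and any such row, $|\psi(v)-\psi_0|$ is at most the variation of $\psi$ along the column of $v$ plus its variation along that row. Averaging over the sites and these rows gives

$$|\operatorname{avg}_T\psi-\psi_0|\le\frac5L\,|D^{r\ell}\cap T|.$$

The same holds for $T'$. So, on $\mathcal E_q$ and for large $n$,

$$Y=\frac{\epsilon s}{\tau}\big(\operatorname{avg}_{T'}\psi-\operatorname{avg}_T\psi\big)\quad\text{satisfies}\quad|Y|\le2M_r(T)+2M_r(T').\tag{14}$$

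Join each site of $T$ to the corresponding site of $T'$ by a horizontal and then a vertical segment. This writes $Y$ as $(\tau\ell)^{-1}\sum_vw(v)\cdot j(v)^\perp$, where $j^\perp=(j_2,-j_1)$ and the components of the deterministic kernel $w$ are bounded by 1. After rescaling, $w$ converges, locally uniformly off finitely many segments, to a kernel with integral $\epsilon s(a'-a)$. Since $x$ is a Lebesgue point,

$$\lim EY=\epsilon s\,(a'-a)\cdot\bar\jmath(x)^\perp+o(s^2),\qquad\lim EM_r(T)=9\epsilon^2s^2\rho_r(x)+o(s^2),$$

and similarly for $T'$.

Multiply (14) by $\varphi_q$ and take expectations. By lemma 5, $E[\varphi_qY]$ and the two terms on the right factor, up to errors $o(s^2)$. Divide by $\lim E\varphi_q$, and let $k\to\infty$. With $e$ the Euclidean unit vector in the direction of $a'-a$, we obtain

$$|e\cdot\bar\jmath(x)^\perp|\le72\,\epsilon\,\rho_r(x)/\beta.$$

The vector $e$ depends only on the type, so it is the same for both currents. Since $\epsilon$ is arbitrarily small, the two mean currents are linearly dependent at $x$. ■

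### 3.4. Mean Currents Vanish.

**Lemma 7.** Every mean current is zero.

*Proof:* Let $\bar\jmath$ be a mean current in $\Omega$, and let $O$ be an open square, parallel to the axes, whose closure lies in $\Omega$. On a neighborhood of $\overline O$ we have $\bar\jmath^{\,\perp}=\nabla\psi$ for some $\psi\in H^1$.

*Step 1: A continuous stream function.* We use Lebesgue's classical straightening argument (see [M2] for weakly monotone functions). Let $\eta$ be the unique minimizer of $\int_O|\nabla\eta|^2$ over the closed convex set

$$\{\eta\in\psi+H^1_0(O):\ \nabla\eta=\lambda\nabla\psi\text{ for some measurable }0\le\lambda\le1\}.$$

Suppose that, on the boundary of a closed disc in $O$, $\eta$ takes its values in an interval $I$. Truncating $\eta$ to $I$ inside the disc keeps it in the convex set and does not increase the integral. By uniqueness, $\eta\in I$ almost everywhere in the disc.

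Fix a center, and let $\operatorname{osc}(t)$ be the oscillation of $\eta$ on the circle of radius $t$. The Cauchy–Schwarz inequality on circles gives

$$\int\operatorname{osc}(t)^2\,\frac{dt}t\le2\pi\int_O|\nabla\eta|^2.$$

So there are arbitrarily small discs about the center on which $\eta$ has arbitrarily small essential oscillation. Hence $\eta$ has a continuous representative.

*Step 2: Thin layers.* Choose a closed square $A$ and an open square $\Lambda$ with $A\subset\Lambda$ and $\overline\Lambda\subset O$. Let $\zeta$ be smooth, compactly supported in $\Lambda$, and equal to 1 near $A$. Let $r$ be less than the distance from the support of $\nabla\zeta$ to $A\cup\Lambda^c$. Let $0\le\chi\le1$ be smooth, equal to 1 on $[-3,3]$, and supported in $[-4,4]$.

For a large number $K$ and integers $i$, put

$$A_i=A\cap\{|K\eta-i|\le2\},\qquad\zeta_i=\zeta\cdot\chi(K\eta-i).$$

Since $\eta$ is continuous, $A_i$ is compact and $\zeta_i=1$ near it. Let $\bar\jmath_i$ be the mean current of the channels for $(\Lambda,A_i)$. By lemma 6, $\bar\jmath_i\cdot\nabla\eta=0$ almost everywhere in $\Lambda\setminus A_i$. So (10) and (9) give

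$$\sum_i\overline W(\Lambda,A_i)\le2\sum_i\int\chi(K\eta-i)\,|\nabla\zeta|\,\rho_r\le18\int|\nabla\zeta|\,\rho_r.\tag{15}$$

This bound does not depend on $K$.

Let $P_i$ be the set of interior points of $A$ at which $i\le K\eta<i+1$ and $\nabla\eta\ne0$. It lies in the interior of $A_i$. Inside $\Lambda$, the original current is supported on $D_\Lambda$. So (8), extended from continuous functions by density in $L^2$, gives

$$\int_{P_i}|\bar\jmath|\le2\kappa\,\overline W(\Lambda,A_i)\,|P_i|^{1/2}.$$

The gradient of $\eta$ vanishes almost everywhere on each level set of $\eta$. It follows that $\max_i|P_i|\to0$ as $K\to\infty$. Summing over $i$ and using (15), we find that $\bar\jmath=0$ almost everywhere on $A\cap\{\nabla\eta\ne0\}$. But $|\nabla\eta|\le|\bar\jmath|$, so $\nabla\eta=0$ on $A$.

Since $A$ was arbitrary, $\eta$ is constant, and so the trace of $\psi$ on $\partial O$ is constant. This holds for every such square $O$. Therefore both partial derivatives of $\psi$ vanish. ■

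We can now prove proposition 1. By lemma 7 and (10), $\overline W(\Lambda,A)=0$ for every bounded open $\Lambda$ and every compact $A\subset\Lambda$. By (8), applied to 1-small squares, $\mu_1=0$. This contradicts (7). ■

## 4. Exponential Screening.

We return to lattice units. Proposition 1 implies that an annulus is free of channels with positive probability. At the corresponding point, [D1, A3] invoke the tortuosity theorem of [A4]. We instead use lemma 3(a), revealing the noise in each annulus before the noise that it encloses.

**Proposition 2:** $\inf_r m(r)=0$.

*Proof:* Let $a\ge9$ be a power of 3. Let $Q$ be a lattice square of side $3a$, with central ninth $Q^\circ$, and put $R=Q\setminus Q^\circ$. Let $A$ consist of the sites whose distance from $Q^\circ$ lies in $(a/3,2a/3]$.

By (2) and proposition 1, $EW(R,A)\le C$. If $W(Q,Q^\circ)>0$, then $|D_R\cap A|\ge a/3$. Lemma 3(c) therefore gives

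$$\int_0^{t_0}{\Pr}_t\big(W(Q,Q^\circ)>0\big)\,dt\le C/a.$$

For a large constant $K$ and $a\ge K/t_0$, the integrand is at most $1/2$ at some $t\le K/a$. By (5), there are constants $\delta>0$ and $a_0$, a power of 3, such that in every environment

$$\Pr\big(W(Q,Q^\circ)=0\big)\ge\delta\qquad(a\ge a_0).$$

Now let $A_0$ be a square of side $L=3^ka_0$, and let $\Lambda_0$ be the concentric square of side $3L$. Subdivide $A_0$ into ninths $k$ times. For $v\in A_0$, put $V_v=0$ if one of the subdivided squares $Q$ has $v\in Q^\circ$ and $W(Q,Q^\circ)=0$. Otherwise put $V_v=1$. By (3) and lemma 1, $V_v=1$ on $D_{\Lambda_0}\cap A_0$.

Give each site a string of $k$ digits. The $i$-th digit is 1 if the site falls in the central ninth at the $i$-th subdivision, and 0 otherwise. Order the sites lexicographically by these strings, breaking ties arbitrarily. Every annulus $Q\setminus Q^\circ$ then precedes $Q^\circ$, so lemma 3(a) applies.

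The annuli relevant to a given site are disjoint. So $EV_v\le(1-\delta)^i$ if the string of $v$ has $i$ ones, and $\sum_vEV_v^2\le L^2(1-\delta/9)^k$. Since $EW(\Lambda_0,A_0)\le C$, we get

$$E|D_{\Lambda_0}\cap A_0|\le CL\,(1-\delta/9)^{k/2}.$$

Finally, $D^{2L}\cap A_0\subseteq D_{\Lambda_0}$, and 25 squares of side $L$ cover $B(0,2L)$. Hence $m(2L)\to0$ as $k\to\infty$. ■

**Proof of theorem 1:** Choose $r$ so that $4(4m(r))^{1/25}\le1/2$, and divide the lattice into tiles of side $r$. Call a tile *active* if some path in $D^r$ starts in it and reaches distance $r$ from its starting point.

Such a path has at least $r$ sites within distance $r$ of the tile. So a tile is active with probability at most $4m(r)$. This event depends only on the noise within distance $2r$ of the tile. Tiles whose coordinates agree modulo 5 are therefore independent.

We may assume that $\ell\ge10r$. If $v$ is not screened at radius $\ell$, lemma 2 gives a channel from $v$ to the complement of $B(v,\ell)$. By lemma 1, it contains a path in $D^r$ running from distance $r+1$ to distance $\ell-r$ from $v$. Every tile that this path meets is active.

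So there is a self-avoiding chain of $k=\lfloor\ell/r\rfloor-5$ active tiles, starting at one of a bounded number of tiles near $v$. There are at most $C4^k$ such chains, and each contains at least $k/25$ independent tiles. The probability is at most $C4^k(4m(r))^{k/25}\le C2^{-k}$. ■

## 5. A Local Algorithm.

In this section we count arithmetic operations and comparisons on real numbers.

### 5.1. Description and Optimality.

Each site examines larger and larger windows until it can certify that it is screened.

**Algorithm A.** For each site $v$ of the image:

1: Set $\ell=1$.

2: Compute $\Delta_\ell(v,\omega)$ for $\omega\equiv0$ and for $\omega\equiv1$, using four minimum cuts in $B(v,\ell)$.

3: If the two values differ, double $\ell$ and return to step 2.

4: Set $f_v=1$ if their common value is negative, and $f_v=0$ otherwise.

**Theorem 2:** For every input with nonnegative couplings, algorithm A returns the smallest minimizer of (1). Under (G) or (D), its expected cost per site is bounded by a constant depending only on $(J,\sigma)$ or $(J,p)$, so its expected total cost is $O(N)$. Under the same hypotheses, with probability at least $1-1/N$, every window has radius $O(\log N)$.

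*Proof:* By submodularity, the margin is monotone in $\omega$. So equality in step 3 means that $v$ is screened, and the common value is then the margin of $v$ in the whole image. This margin is negative exactly when $v$ belongs to every minimizer. The loop ends, at the latest, when the window contains the image.

Step 2 costs $O(\ell^6)$ with any cubic time minimum cut algorithm. It is executed at a radius $\ell\ge2$ only if $v$ is not screened at radius $\ell/2$. By theorem 1, the expected cost is at most $C\sum_\ell\ell^6e^{-c\ell/2}<\infty$. The last assertion follows from a union bound over the sites. ■

### 5.2. Continuous Valued Markov Random Fields.

Now let the labels be real, with the total variation prior [R1]. The MAP estimate $f$ is the unique minimizer of

$$\sum_{e=vv'}J_e\,|f_v-f_{v'}|+\frac12\sum_v(f_v-g_v)^2.\tag{16}$$

We use two known facts [H1, C2]. For every $t$, the sets $\{f>t\}$ and $\{f\ge t\}$ are the smallest and largest minimizers of (1) with $h=g-t$. Also, (16) can be minimized exactly, by parametric maximum flow, in a number of operations polynomial in the number of sites.

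In the window $\Lambda=B(v,\ell)$, define $f^+$ and $f^-$ by replacing each bond $e$ from a site $x\in\Lambda$ to $\Lambda^c$ with the term $-J_ef_x$ or $+J_ef_x$, respectively. Their level sets solve the binary problems with boundary conditions 1 and 0. Therefore $f^-\le f\le f^+$ in the window.

Louchet and Moisan [L1] observed that this estimator behaves locally on real images, although it can have interactions of long range. With Gaussian noise the locality is exact.

**Theorem 3:** Let $0\le J_e\le J$ be deterministic. Let the $g_v$ be independent Gaussian variables, with arbitrary means and with standard deviations at least $\sigma>0$. There are $C,c>0$, depending only on $J$ and $\sigma$, such that

$$\Pr(f_v^+\ne f_v^-)\le Ce^{-c\ell}.$$

Consequently, a deterministic algorithm finds the exact minimizer of (16) in $O(N)$ expected operations.

*Proof:* Let $\mathcal T$ be the set of levels $t$ for which $v$ is not screened at radius $\ell$ when $h=g-t$. This set does not depend on $g_v$. By theorem 1, $\Pr(t\in\mathcal T)\le Ce^{-c\ell}$ for each $t$.

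Suppose that $t=f_v^+\notin\mathcal T$. At this level the margin of $v$ is zero under boundary condition 1. It is then zero under boundary condition 0 as well, so $f^-_v=t$. It remains to bound $\Pr(f_v^+\in\mathcal T)$.

The optimality conditions for $f^+$ have the form

$$f^+_x-g_x-b_x+\sum_{x'\in\Lambda}J_{xx'}\,\theta_{xx'}=0.$$

Here $b_x$ is the total weight of the bonds from $x$ to $\Lambda^c$, and $\theta_{xx'}=-\theta_{x'x}$ is a subgradient of the absolute value at $f^+_x-f^+_{x'}$. In particular, $|f_v^+-g_v|\le4J$.

Increase $g_v$ by $a>0$, and let $d$ be the resulting change in $f^+$. Summing the conditions over $\Lambda$ gives $\sum_xd_x=a$. Next, sum them over $X=\{x:d_x>\max(d_v,0)\}$, which does not contain $v$. The subgradients on the bonds leaving $X$ do not decrease, so $\sum_Xd_x\le0$. Thus $X$ is empty, and $d_v\ge a/|\Lambda|$.

Let $g_v$ have mean $\bar g_v$ and standard deviation $\sigma_v$. By the last inequality, given the other observations, $f_v^+$ has a density bounded by $|\Lambda|/\sigma_v$. Therefore

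$$\Pr(f_v^+\in\mathcal T)\le\Pr(|g_v-\bar g_v|>\sigma_v\ell)+\frac{|\Lambda|}{\sigma_v}\int_{|t-\bar g_v|\le\sigma_v\ell+4J}\Pr(t\in\mathcal T)\,dt.$$

This is at most $2e^{-\ell^2/2}+C|\Lambda|(2\ell+8J/\sigma)e^{-c\ell}$, which proves the bound.

The algorithm doubles $\ell$ at each site until $f_v^+=f_v^-$. Its cost is estimated as in theorem 2. ■

## 6. Discussion.

We have shown that the two properties behind the one dimensional algorithm of [M1], forgetting and linear cost, hold in the plane in a probabilistic form. They hold for every true image, provided that the observations contain noise of the kinds (G) or (D). The sites can be processed independently, and the exact label of a single site has an expected cost that does not grow with the image.

Both the noise and the dimension matter. If $h\equiv0$ and $J_e\equiv1$, no site is ever screened. In three dimensions, the influence of the boundary survives weak Gaussian noise [I2].

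The proof of proposition 1 is by contradiction, and gives no explicit constants. For weak noise they must be large: already in the homogeneous Gaussian model, the correlation length is exponential in $(J/\sigma)^{4/3}$ [D3]. Theorems 2 and 3 are therefore statements about growth in $N$ at a fixed noise level.

We have not treated discrete noise with incommensurable energies, couplings computed from the noisy data, or nonplanar neighborhood systems. Another natural question is whether the posterior distribution at positive temperature is also local, uniformly over images. Our argument uses exact minimizers to define the currents, and does not answer it.
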